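# All or nothing: identifying a confined McKean–Vlasov equation from finitely many long paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the potential term $b$ and the interaction term $\phi$ of a McKean–Vlasov equation in $\mathbb R^d$ are both identified by finitely many independent paths observed on $[0,T]$, as $T\to+\infty$. We assume that $b$ is strongly confining, that $\phi$ is a known linear term plus an unknown regular square integrable function, and that the initial laws have an exponential moment. Only two situations occur. If the marginal laws approach a common limit at a square integrable speed, the observations are equivalent in law to diffusions without interaction. Otherwise, their law is singular to the law obtained from any other pair $(b,\phi)$. For gradient models, we build a nonparametric procedure, based on observations with a fixed time step, which decides between the two situations and is consistent for both functions in the second one. When some finite number of paths is enough, one or two are enough. In the double-well model, no finite number suffices above the critical temperature, two are needed below it, and a single nonstationary path suffices exactly at it. Rates of estimation are not studied.

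**Mathematics Subject Classification.** 62G05, 62M05, 60J60, 60G30.

**Keywords and phrases.** McKean–Vlasov equation, identifiability, interaction function, nonparametric estimation, phase transition, singularity of measures.

## 1. Introduction

A McKean–Vlasov process describes a typical member of a large population of weakly interacting particles [1, 2]. We consider the equation in $\mathbb R^d$

$$dX(t)=-[b(X(t))+\phi\star\mu_t(X(t))]\,dt+\sqrt2\,dW(t),\qquad \mu_t=\mathcal L(X(t)),\tag{1.1}$$

where $b$ is an external force and $\phi$ is the force between two particles. Any known constant noise level reduces to $\sqrt2$ by a change of time. The statistical problem is to tell these two forces apart.

Much of the literature assumes that the population is observed, see e.g. [3–5]. In this framework, Della Maestra and Hoffmann [3] eliminate $b$ by contrasting different times, and recover $\phi$ by deconvolution. Kernels are learned from collective steady states in [6]. Nickl, Pavliotis and Ray [5] point out that phase transitions make the use of long-time information a delicate question.

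Other works assume that a few paths are observed for a long time. Parametric ergodic models are treated in [7–9], and confounding between parameters is discussed in [10]. Pavliotis and Zanoni [11] estimate $\phi$ from one particle when $b$ is known, and note that both functions cannot in general be identified in this way. Comte, Genon-Catalot and Larédo [12] raise the problem of estimating $b$ and $\phi$ jointly and nonparametrically. They use four i.i.d. stationary paths, and state that two would do while one would not. Their risk, however, only involves the total drift $b+\phi\star\rho$, where $\rho$ is the invariant law, and the law of stationary paths depends on nothing else.

This leaves open the question behind [12]: *when do finitely many long paths determine both functions, and how many are needed?* We answer it for strongly confining $b$, and for $\phi$ equal to a known linear term plus an unknown function in $C^1_b\cap\mathbb L^2$. The initial laws are unknown and have an exponential moment.

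- **A dichotomy (Theorem 3.1).** The paths either exclude no interaction function, or exclude every wrong pair $(b,\phi)$. Which case occurs depends only on whether one integral is finite. No smallness, symmetry or gradient structure is assumed.
- **An estimator (Theorem 4.2).** For gradient models, a single explicit procedure detects which case holds, and estimates both functions consistently in the second case.
- **The number of paths (Theorem 5.1).** The least number of paths is $1$, $2$ or $+\infty$. For gradient models, it is infinite exactly when the equilibrium is unique and nondegenerate. If the equilibrium is unique and degenerate, one path suffices for an open dense set of initial laws.

The last statement may be surprising, since the path then converges to a stationary diffusion which says nothing about $\phi$. The reason is that relaxation at a degenerate minimum of the free energy is typically no faster than $t^{-1/2}$. This is just slow enough to be seen through the noise, and the direction of relaxation determines the whole function $\phi$.

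To study the estimator, we need an auxiliary description of this relaxation (Proposition 4.1). Its proof follows the methods of Simon [13], Kurdyka, Mostowski and Parusiński [14], and Choi and Hung [15]. For McKean–Vlasov equations, see also [16], on convergence on the torus with analytic potentials, and [17], on local rates. These results do not cover our setting directly, so we include a proof.

Section 2 gives the assumptions and some linear estimates. Section 3 states the dichotomy. The estimators are built in Section 4, and Section 5 deals with the number of paths. Section 6 contains concluding remarks. Proofs are gathered in Section 7.

## 2. Assumptions and preliminaries

We write $\lesssim$ for an inequality up to a constant, and $\asymp$ when it holds in both directions. The space $C^1_b$ consists of bounded $C^1$ functions with bounded derivative. A known constant $\kappa\ge0$, possibly zero, is fixed throughout.

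- **[A1]** $b=b_0+b_1$, where $b_1\in C_b^1$, $b_0$ is $C^1$ with a derivative of polynomial growth, and $(b_0(x)-b_0(y))\cdot(x-y)\ge a|x-y|^2$ for some $a>0$.
- **[A2]** $\phi(x)=\kappa x+\phi_0(x)$, with $\phi_0\in C^1_b\cap\mathbb L^2(dx)$.
- **[A3]** Each initial law satisfies $\int e^{|x|}\mu_0(dx)<+\infty$.

We say that the model is a *gradient model* if, in addition:

- **[A4]** $b_0=\nabla B_0$, $b_1=\nabla B_1$ and $\phi_0=\nabla\Phi_0$, where $B_1$ and $\Phi_0$ are bounded and $\Phi_0$ is even.

In that case, we set $B=B_0+B_1$ and $\Phi(x)=\kappa|x|^2/2+\Phi_0(x)$.

Let $V(x)=\exp\sqrt{1+|x|^2}$. For a signed or vector measure $u$, identified with its density when it has one, set

$$\|u\|=\int V\,d|u|,\qquad m(u)=\int x\,u(dx).$$

Lebesgue norms are denoted by $\|\cdot\|_p$ and Wasserstein distances by $\mathcal W_p$. For probability measures $\mu,\nu$, we have $\|\phi\star(\mu-\nu)\|_\infty\lesssim\mathcal W_1(\mu,\nu)\lesssim\|\mu-\nu\|$.

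Under [A1]–[A3], equation (1.1) has a unique strong solution (see e.g. [18]). An *equilibrium* is a law $\rho$ satisfying [A3] for which $\mu_t\equiv\rho$ is a solution.

Call a drift *admissible* if it has the form $F_t=F^0+c_t$, where $F^0$ satisfies the conditions imposed on $b_0$, and $c$ is continuous and bounded in $C^1_b$ uniformly in time. Since $\kappa\ge0$, Itô's formula gives $\frac d{dt}\mathbb E|X(t)|^2\le C-a\,\mathbb E|X(t)|^2$. Hence $m(\mu_t)$ is bounded, and $b+\phi\star\mu_t$ is admissible.

**Proposition 2.1.** *Let $F$ be admissible. Let $Y$ solve $dY=-F_t(Y)dt+\sqrt2\,dW$, with transition operators $P_{s,t}$, marginals $\mu_t$ and $\|\mu_0\|<+\infty$. There exists $\lambda>0$ such that the following hold.*

*(i) $\sup_t\|\mu_t\|<+\infty$, and every weak limit point of $\{\mu_t,\ t\ge1\}$ has full support.*

*(ii) $\|\nabla P_{s,t}g\|_\infty\lesssim e^{-\lambda(t-s)}\|\nabla g\|_\infty$. If $|g|\le V^\beta$ with $\beta\in\{1/2,1\}$, then*

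$$|P_{s,t}g-P_{s,t}g(0)|\lesssim e^{-\lambda(t-s)}V^\beta,\qquad|\nabla P_{s,t}g|\lesssim\frac{e^{-\lambda(t-s)}}{\sqrt{t-s}}\,V^\beta.\tag{2.1}$$

*(iii) If the functions $G_t$ take values in a separable Hilbert space and $|G_t|\le V^{1/2}$, then for deterministic weights $w_t$,*

$$\mathbb E\Big|\int_0^Tw_t\,[G_t(Y(t))-\mu_t(G_t)]\,dt\Big|^2\lesssim\int_0^Tw_t^2\,dt.\tag{2.2}$$

*The same bound holds for sums over a grid with fixed step.*

*(iv) If $\tilde\mu_t$ are marginals associated with another admissible drift $\tilde F$, and $\|\tilde\mu_0\|<+\infty$, then, decreasing $\lambda$ if necessary,*

$$\mathcal W_1(\mu_t,\tilde\mu_t)\lesssim e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}\mu_s(|F_s-\tilde F_s|)\,ds,\tag{2.3}$$

$$\|\mu_t-\tilde\mu_t\|\lesssim e^{-\lambda t}\|\mu_0-\tilde\mu_0\|+\int_0^t\frac{e^{-\lambda(t-s)}}{\sqrt{t-s}}\,\|F_s-\tilde F_s\|_\infty\,ds.\tag{2.4}$$

Thus a path always forgets its past exponentially fast, even when $\mu_t$ converges slowly or not at all. In particular, a time-independent admissible drift has a unique invariant law, and this law has finite norm.

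## 3. Identifiability of the potential and the interaction functions

An *experiment* with $q$ paths is a list $\mathcal E=(b,\phi,\mu_0^1,\dots,\mu_0^q)$ satisfying [A1]–[A3]. It generates independent solutions $X^1,\dots,X^q$ of (1.1), where $X^i$ has its own marginals $\mu^i_t$. The paths are i.i.d. when the initial laws coincide.

We denote by $\mathbb P_{\mathcal E}$ the law of $(X^i(t),\ t\ge1,\ i\le q)$. The first unit of time is dropped only to avoid trivial singularity caused by the initial laws. Define

$$I(\mathcal E)=\inf_\rho\ \sum_{i=1}^q\int_0^{+\infty}\|\mu_t^i-\rho\|^2\,dt\ \in[0,+\infty],\tag{3.1}$$

where the infimum is over probability measures with $\|\rho\|<+\infty$.

**Theorem 3.1.** *Assume [A1]–[A3].*

*(i) Suppose that $I(\mathcal E)<+\infty$. Then all the $\mu_t^i$ converge to the same equilibrium $\rho$. On $[0,+\infty)$, the law of the paths is equivalent to the law of $q$ independent solutions of*

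$$dY=-(b+\phi\star\rho)(Y)\,dt+\sqrt2\,dW\tag{3.2}$$

*with the same initial laws. Moreover, for every $\tilde\phi$ satisfying [A2], there is an experiment $\tilde{\mathcal E}$ with interaction $\tilde\phi$ such that $\mathbb P_{\mathcal E}$ and $\mathbb P_{\tilde{\mathcal E}}$ are equivalent.*

*(ii) Suppose that $I(\mathcal E)=+\infty$. Then $\mathbb P_{\mathcal E}\perp\mathbb P_{\tilde{\mathcal E}}$ for every experiment $\tilde{\mathcal E}$ with $q$ paths such that $(\tilde b,\tilde\phi)\ne(b,\phi)$, whatever its initial laws.*

Part (i) is an application of Girsanov's theorem. It shows that even the hypothesis of no interaction cannot be tested consistently. The substance is in part (ii), which rules out any intermediate case where only some features of $\phi_0$ are identified.

Replacing one path by $q$ i.i.d. copies multiplies $I$ by $q$, so the number of i.i.d. copies plays no role in identification. Also, a single path identifies both functions whenever $\mu_t$ does not converge, for instance when it is periodic and nonconstant.

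**Remark 3.2.** For i.i.d. stationary paths, $I=0$. In [12], identifiability is imposed through Assumption [H5], which bounds the eigenvalues of a Gram matrix from below, uniformly in its size. That assumption cannot hold. The matrix has diagonal entries $\int(\theta_\ell\star\rho)^2\rho$, $0\le\ell<p$, with $(\theta_\ell)$ orthonormal in $\mathbb L^2(dx)$. By Bessel's inequality, their sum is at most $\|\rho\|_2^2$. The smallest eigenvalue is therefore at most $\|\rho\|_2^2/p$.

## 4. Estimation method for gradient models

Pairwise singularity in an uncountable family of laws does not by itself provide a consistent estimator. We now construct one under [A4].

### 4.1. Equilibria and neutral modes

Let $\Gamma(\mu)$ be the probability density proportional to $\exp(-B-\Phi\star\mu)$. The equilibria are the solutions of $\rho=\Gamma(\rho)$. Linearizing this equation gives the space of *neutral modes*

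$$\mathcal N(\rho)=\Big\{e:\ \|e\|<+\infty,\ \int e=0,\ \ e/\rho+\Phi\star e\text{ is constant}\Big\}.$$

The equilibrium is *degenerate* if $\mathcal N(\rho)\ne\{0\}$.

**Proposition 4.1.** *Assume [A1]–[A4]. For every solution, there is an equilibrium $\rho$ such that $u_t=\mu_t-\rho$ satisfies $\|u_t\|\to0$. The space $\mathcal N(\rho)$ is a finite dimensional subspace of $H^2(\mathbb R^d)$. Either $\|u_t\|$ decays exponentially, or there exist $\alpha\in(0,1]$ and $e\in\mathcal N(\rho)$ such that, for the norm $\|\cdot\|$ and as $t\to+\infty$,*

$$\|u_t\|\asymp t^{-\alpha},\qquad u_t/\|u_t\|\to e,\qquad\operatorname{dist}(u_t,\mathcal N(\rho))\lesssim t^{-2\alpha}.\tag{4.1}$$

Consequently, $I(\mathcal E)=+\infty$ if and only if two paths have different limits, or one path satisfies (4.1) with $\alpha\le1/2$.

### 4.2. Principle of the method

Every equilibrium satisfies $\nabla\rho=-\rho\,(b+\phi\star\rho)$. If $\rho$ and $\rho'$ are two equilibria and $e=\rho-\rho'$, eliminating $b$ gives

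$$\rho'\,\nabla e-e\,\nabla\rho'+\rho\rho'\,\big(\phi_0\star e-\kappa\,m(e)\big)=0.\tag{4.2}$$

The same identity holds when $\rho'=\rho$ and $e\in\mathcal N(\rho)$.

If $e\ne0$, its Fourier transform is real analytic, hence nonzero almost everywhere. Thus (4.2) determines $\phi_0$, and then $b=-\nabla\log\rho-\phi\star\rho$. Since (4.2) is linear in $e$, it is enough to estimate $e$ up to a scalar factor.

### 4.3. Definition of the estimators

Fix $\Delta>0$. We observe $X^i(j\Delta)$ for $1\le j\le n$ and $1\le i\le q$. Define the measures

$$\nu^i=\frac1n\sum_{j=1}^n\delta_{X^i(j\Delta)},\qquad \eta^{ii}=\sum_{1\le j\le\sqrt n}\frac{\delta_{X^i(j\Delta)}-\nu^i}{\sqrt j},\qquad \eta^{il}=(\log n)(\nu^i-\nu^l)\quad(i<l).$$

Let $h=(\log n)^{-1/(4d+16)}$, let $K_h$ be the centered Gaussian density with covariance $h^2\mathrm{Id}$, and set $\hat\rho^i=K_h\star\nu^i$. Consider the event

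$$D_n=\big\{\|K_h\star\eta^{il}\|_2>(\log n)^{3/4}\text{ for some }i\le l\big\}.$$

On $D_n$, take the first such pair $(i,l)$ in lexicographic order, and set $\hat e=K_h\star\eta^{il}/\|K_h\star\eta^{il}\|_2$. For $\psi\in\mathbb L^2(\mathbb R^d;\mathbb R^d)$, define

$$\mathcal C_n(\psi)=\big\|\hat\rho^l\nabla\hat e-\hat e\,\nabla\hat\rho^l+\hat\rho^i\hat\rho^l\big(\psi\star\hat e-\kappa\,m(\hat e)\big)\big\|_1.$$

The estimators are

$$\hat\phi_0=\arg\min_\psi\big\{\mathcal C_n(\psi)+\sqrt h\,\|\psi\|_2^2\big\},\qquad\hat\phi(x)=\kappa x+\hat\phi_0(x),\tag{4.3}$$

$$\hat b=-\frac{\nabla\hat\rho^1}{\max(\hat\rho^1,h^{1/3})}-\hat\phi\star\hat\rho^1.\tag{4.4}$$

The functional in (4.3) is continuous, coercive and strictly convex, so it has a unique minimizer. Outside $D_n$, we set $\hat\phi_0=0$.

### 4.4. Consistency

**Theorem 4.2.** *Assume [A1]–[A4], and let $\rho^1$ be the limit of $\mu_t^1$.*

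*(i) If $I(\mathcal E)<+\infty$, then $\mathbf 1_{D_n}\to0$.*

*(ii) If $I(\mathcal E)=+\infty$, then $\mathbf 1_{D_n}\to1$ and*

$$\int|\hat\phi-\phi|^2\,dx+\int|\hat b-b|^2\rho^1\,dx\longrightarrow0.$$

*These convergences hold in probability, and almost surely along $n=2^{2^k}$.*

The procedure uses neither the initial laws, nor the exponent $\alpha$, nor any bound on $b$ or $\phi_0$. By Theorem 3.1, it succeeds in every gradient experiment which identifies the two functions. In particular, sampling with a fixed step identifies them whenever continuous observation does.

## 5. Number of paths and phase transitions

Let $q^*(b,\phi)$ be the least $q$ for which some choice of initial laws gives $I(\mathcal E)=+\infty$, with $q^*=+\infty$ if there is none. By Theorem 3.1, it is the least number of paths able to identify $(b,\phi)$.

**Theorem 5.1.** *Under [A1]–[A3], $q^*\in\{1,2,+\infty\}$. If [A4] also holds, then:*

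*(i) $q^*=+\infty$ if and only if the equilibrium is unique and nondegenerate.*

*(ii) If there are several equilibria, then $q^*\le2$, with equality when all of them are nondegenerate.*

*(iii) If the equilibrium is unique and degenerate, then $q^*=1$. Among the laws satisfying [A3], the initial laws for which one path gives $I=+\infty$ form an open dense set for $\|\cdot\|$.*

**Example 5.2.** The double-well model of Dawson [19] is

$$dX=-[X^3-X+c(X-\mathbb EX)]\,dt+\sigma\,dW,\qquad c>0.$$

After a change of time, it satisfies [A1], [A2] and [A4] with $\kappa=2c/\sigma^2$.

Let $\rho_y\propto\exp(-B(x)-\kappa x^2/2+\kappa yx)$ and $M(y)=m(\rho_y)$. The equilibria are the $\rho_y$ with $M(y)=y$. A neutral mode must satisfy $e=\kappa\,m(e)(x-y)\rho_y$. Hence $\rho_y$ is degenerate exactly when $M'(y)=\kappa\operatorname{Var}(\rho_y)=1$.

The function $M$ is odd, increasing, analytic and sublinear. It is concave on $[0,+\infty)$ by the GHS inequality [20], and therefore strictly concave there. The sign of $M'(0)-1$ changes at a unique value $\sigma_c$ [19, 21]. Theorem 5.1 gives:

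| Noise level | Equilibria | $q^*$ |
|---|---|---|
| $\sigma>\sigma_c$ | one, nondegenerate | $+\infty$ |
| $\sigma=\sigma_c$ | one, degenerate | $1$ |
| $\sigma<\sigma_c$ | three, nondegenerate | $2$ |

Here identification holds within the whole nonparametric class [A1]–[A2].

## 6. Concluding remarks

### 6.1. Summary and remaining questions

Within our class, the finiteness of (3.1) decides whether long paths separate the potential from the interaction. In gradient models, they do so exactly when two phases are observed or relaxation is no faster than $t^{-1/2}$.

Theorem 4.2 is a consistency result, and its tuning is designed for the hardest case. When $\alpha=1/2$, the relative entropy on $[0,T]$ between one path and the diffusion (3.2) with the same initial law is

$$\frac14\int_0^T\mu_t(|\phi\star u_t|^2)\,dt\lesssim\log T.$$

Information then accumulates very slowly, whatever the method. Optimal rates remain to be found.

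Without [A4], we prove singularity but do not construct an estimator. Interactions whose nonlinear part does not decay, such as the cubic example of [12], are outside our assumptions.

### 6.2. Unknown linear part

Suppose that $m(\mu_t^i)\equiv0$, for instance by symmetry. A linear term can then be moved from $\phi$ to $b$ without changing the paths. This is why $\kappa$ is assumed known.

If $m(e)\ne0$ in (4.2), as in Example 5.2, this knowledge is unnecessary. One minimizes (4.3) over $(\kappa',\psi)$, with penalty $\sqrt h\,(\kappa'^2+\|\psi\|_2^2)$. In the proof of Theorem 4.2, the limit equation becomes $(\psi-\phi_0)\star e=(\kappa'-\kappa)m(e)$. The left side is square integrable and the right side is constant, so both vanish. The rest of the proof is unchanged.

## 7. Proofs

### 7.1. Proof of Proposition 2.1

For each $\beta>0$, the generator applied to $V^\beta$ is at most $C-V^\beta$. Therefore

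$$P_{s,t}V^\beta\lesssim1+e^{-(t-s)}V^\beta.\tag{7.1}$$

The drift is locally bounded, uniformly in time. By Girsanov's theorem, for any ball $O$, $P_{t-1,t}(x,O)$ is bounded below uniformly in $t$ and locally uniformly in $x$. Together with (7.1), this proves (i).

For (ii), we use reflection coupling as in [22]. Until they meet, the distance $r$ between the two copies satisfies $dr\le(M-ar)dt+2\sqrt2\,d\bar W$, for some $M>0$ and a scalar Brownian motion $\bar W$. For small $\varepsilon>0$, the function $\vartheta(r)=\varepsilon r+1-e^{-Mr/2}$ is comparable to $r$ and satisfies

$$4\vartheta''+(M-ar)\vartheta'\le\varepsilon(M-ar)-\tfrac12M^2e^{-Mr/2}\le-\varepsilon ar/2.$$

This gives the Lipschitz bound.

The derivative of the stochastic flow is bounded by $e^{C(t-s)}$. The Bismut–Elworthy–Li formula thus yields

$$|\nabla P_{s,t}g|\lesssim(t-s)^{-1/2}(P_{s,t}g^2)^{1/2},\qquad t-s\le1.\tag{7.2}$$

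For $t-s\ge1$, the total variation distance between $P_{s,t}(x,\cdot)$ and $P_{s,t}(0,\cdot)$ is therefore $\lesssim\min(1,e^{-\lambda(t-s)}|x|)$. The Cauchy–Schwarz inequality and (7.1) give the first bound in (2.1), after decreasing $\lambda$. The second follows from (7.2), applied to $P_{s+1,t}g-P_{s+1,t}g(0)$ when $t-s>1$.

Applying (2.1) to scalar projections of $G_t$ gives $|P_{s,t}G_t-\mu_t(G_t)|\lesssim e^{-\lambda(t-s)}V^{1/2}$. By the Markov property and (i), the covariances in (2.2) are $O(e^{-\lambda|t-s|})$. This proves (iii).

Finally, (iv) follows from (i), (ii) and the Duhamel formula

$$(\mu_t-\tilde\mu_t)(g)=(\mu_0-\tilde\mu_0)(\tilde P_{0,t}g)-\int_0^t\mu_s\big((F_s-\tilde F_s)\cdot\nabla\tilde P_{s,t}g\big)\,ds.\tag{7.3}$$

This ends the proof. □

### 7.2. Proof of Theorem 3.1

**Part (i).** Let $\rho$ make the sum in (3.1) finite, and let $\rho'$ be the invariant law of (3.2). By (2.3), $\mathcal W_1(\mu_t^i,\rho')\to0$. Hence $\rho'=\rho$, and $\rho$ is an equilibrium.

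The drifts of (1.1) and (3.2) differ by at most $C\|\mu_t^i-\rho\|$, which is deterministic and square integrable. Girsanov's theorem gives equivalence on $[0,+\infty)$.

At time $1$, every solution of (3.2) has a positive density. By the Markov property, $\mathbb P_{\mathcal E}$ is equivalent to the law on $[1,+\infty)$ of $q$ independent stationary solutions of (3.2). These solve (1.1) for the pair $(b+(\phi-\tilde\phi)\star\rho,\ \tilde\phi)$, which satisfies [A1]–[A2].

**Part (ii).** Suppose that $(\tilde b,\tilde\phi)\ne(b,\phi)$ and that the two laws are not singular. We prove that $I(\mathcal E)<+\infty$.

For each $i$, the two laws of the $i$-th path are not singular. Fix $i$, drop it from the notation, and set

$$F_t=b+\phi\star\mu_t,\qquad\tilde F_t=\tilde b+\tilde\phi\star\tilde\mu_t,\qquad H_t=F_t-\tilde F_t,\qquad\psi=\phi-\tilde\phi\in C^1_b\cap\mathbb L^2.$$

*Step 1: the function $a_t=\mu_t(|H_t|)$ is square integrable.* It is bounded, since $|H_t|\lesssim V^{1/2}$. Suppose that $J_T=\int_1^Ta_t^2\,dt\to+\infty$. Under $\mathbb P_{\mathcal E}$, the variable $Z_T=\int_1^Ta_t|H_t(X(t))|\,dt$ has mean $J_T$, and variance $\lesssim J_T$ by (2.2). By the Cauchy–Schwarz inequality,

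$$\Sigma_T:=\int_1^T|H_t(X(t))|^2\,dt\ge Z_T^2/J_T.$$

Hence $\Sigma_\infty=+\infty$, $\mathbb P_{\mathcal E}$-almost surely. On the event $\{\Sigma_\infty=+\infty\}$, the law of large numbers for martingales shows that

$$\Sigma_T^{-1}\int_1^TH_t(X(t))\cdot\big(dX(t)+\tilde F_t(X(t))\,dt\big)$$

tends to $-1$ under $\mathbb P_{\mathcal E}$ and to $0$ under $\mathbb P_{\tilde{\mathcal E}}$. The two laws would then be singular, a contradiction.

*Step 2: a candidate limit.* By Step 1 and (2.3), $\mathcal W_1(\mu_t,\tilde\mu_t)$ is square integrable. Since $H_t=b-\tilde b+\psi\star\mu_t+\tilde\phi\star(\mu_t-\tilde\mu_t)$, the function

$$r_t=\mu_t\big(|b-\tilde b+\psi\star\mu_t|\big)$$

is square integrable too. Choose $t_n\to+\infty$ such that $r_{t_n}\to0$ and $\mu_{t_n}\to\rho$ in $\mathcal W_1$. By Proposition 2.1(i), $\rho$ has finite norm and full support. Therefore

$$b-\tilde b=-\psi\star\rho.\tag{7.4}$$

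In particular, $\psi\ne0$. We then have

$$\|u\|<+\infty\ \text{ and }\ \psi\star u=0\quad\Longrightarrow\quad u=0.\tag{7.5}$$

Indeed, the Fourier transform of such a $u$ is real analytic and vanishes on a set of positive measure. By (7.4) and (7.5), $\rho$ does not depend on $i$.

*Step 3: an interpolation inequality.* For every $\varepsilon>0$, there is $C_\varepsilon$ such that, for all $t\ge1$ and all signed measures $u$ of total mass zero,

$$\|\phi\star u\|_\infty\le\varepsilon\|u\|+C_\varepsilon\,\mu_t(|\psi\star u|).\tag{7.6}$$

We argue as in Ehrling's lemma. If (7.6) fails, there are $u_n$ and $s_n\ge1$ such that

$$\|u_n\|=1,\qquad\|\phi\star u_n\|_\infty>\varepsilon,\qquad\mu_{s_n}(|\psi\star u_n|)\to0.$$

Along a subsequence, the positive and negative parts of $u_n$ converge weakly, together with their first moments. The limit $u$ of $u_n$ satisfies $\|u\|\le1$. As $\phi_0$ and $\psi$ are bounded and Lipschitz, $\phi\star u_n\to\phi\star u$ and $\psi\star u_n\to\psi\star u$ uniformly. We may also assume that $\mu_{s_n}$ converges to a law with full support. Then $\psi\star u=0$, so $u=0$ by (7.5). This contradicts $\|\phi\star u\|_\infty\ge\varepsilon$.

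*Step 4: conclusion.* Set $u_t=\mu_t-\rho$. By (7.4) and (7.6),

$$\|\phi\star u_t\|_\infty\le\varepsilon\|u_t\|+C_\varepsilon r_t,\qquad t\ge1.$$

Let $\rho'$ be the invariant law of (3.2). Since $\|u_t\|$ is bounded and $r$ is square integrable, (2.3) gives $\limsup_t\mathcal W_1(\mu_t,\rho')\lesssim\varepsilon$ for every $\varepsilon$. Thus $\rho'=\rho$.

We may now apply (2.4) with $\tilde\mu_t\equiv\rho$. Young's inequality yields

$$\Big(\int_0^T\|u_t\|^2dt\Big)^{1/2}\le C\varepsilon\Big(\int_0^T\|u_t\|^2dt\Big)^{1/2}+C'_\varepsilon,$$

where $C$ does not depend on $\varepsilon$, and neither constant depends on $T$. Choosing $C\varepsilon<1$ and summing over $i$, we obtain $I(\mathcal E)<+\infty$. □

### 7.3. Useful lemmas

From now on, [A4] holds. The free energy is

$$\mathcal F(\mu)=\int\mu\log\mu+\int B\,\mu+\frac12\int(\Phi\star\mu)\,\mu.$$

Fix an equilibrium $\rho$. It has Gaussian tails. Let $L=\nabla\cdot\nabla-(b+\phi\star\rho)\cdot\nabla$ be the generator of (3.2), and $P_t$ its semigroup. The operator $L$ is self-adjoint in $\mathbb L^2(\rho)$ and has a spectral gap. We use two Banach spaces:

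- $\mathbb M$, the functions $u$ with $\int u=0$ and $\|u\|<+\infty$;
- $\mathbb G$, the $C^1$ functions with bounded gradient, modulo constants, with norm $\|g\|_{\mathbb G}=\|\nabla g\|_\infty$.

The adjoint $S_t$ of $P_t$ is a strongly continuous semigroup on $\mathbb M$, with generator $L^*$. By (2.1),

$$\|S_tu\|\lesssim e^{-\lambda t}\|u\|,\qquad\|S_t\operatorname{div}J\|\lesssim t^{-1/2}e^{-\lambda t}\|J\|.$$

Set

$$\mathcal Ku=\operatorname{div}(\rho\,\phi\star u)=\rho\,L(\Phi\star u),\qquad A=L^*+\mathcal K,\qquad Q(u)=u\,(\phi\star u).$$

The image under $\mathcal K$ of the unit ball of $\mathbb M$ is locally equicontinuous, and is dominated by $\rho$ times a polynomial. Hence $\mathcal K$ is compact. Let $T_t$ be the semigroup generated by $A$. By variation of constants, $\|T_t\operatorname{div}J\|\lesssim t^{-1/2}\|J\|$ for $t\le1$. By (7.3), $u_t=\mu_t-\rho$ is a mild solution of

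$$\partial_tu=Au+\operatorname{div}Q(u).\tag{7.7}$$

**Lemma 7.1.** *The space $\mathcal N(\rho)$ is contained in $H^2$ and has finite dimension $k$. There are a basis $(e_i)$ of $\mathcal N(\rho)$ and $\chi=(\chi_i)\in\mathbb G^k$ such that*

$$\int\chi_ie_j=\int\nabla\chi_i\cdot\nabla\chi_j\,\rho=\delta_{ij}.$$

*Let $\Pi u=\sum_i(\int\chi_iu)\,e_i$. There is $\gamma>0$ with the following property. If $y$ is a bounded mild solution in $\mathbb M$ of $\partial_ty=Ay+\operatorname{div}J_t$ on $[0,+\infty)$, with $J$ bounded and continuous for $\|\cdot\|$, then*

$$\frac d{dt}\int\chi_i\,y_t=-\int\nabla\chi_i\cdot J_t,\tag{7.8}$$

$$\|(1-\Pi)y_t\|\lesssim e^{-2\gamma t}\|(1-\Pi)y_0\|+\int_0^{+\infty}\frac{e^{-2\gamma|t-s|}}{\sqrt{|t-s|}}\,\|J_s\|\,ds.\tag{7.9}$$

*Proof.* A compact perturbation of the generator of an exponentially stable semigroup generates a quasi-compact semigroup [23, Section V.3]. Thus the spectrum of $A$ in $\{\operatorname{Re}\zeta\ge0\}$ consists of finitely many eigenvalues of finite algebraic multiplicity, and $T_t$ decays exponentially on the complementary spectral subspace.

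Suppose that $Au=\zeta u$, with $u\ne0$ and $\operatorname{Re}\zeta=0$. Then $u=(\zeta-L^*)^{-1}\mathcal Ku$. So $\varphi=u/\rho$ belongs to the domain of $L$ in $\mathbb L^2(\rho)$, and $\zeta\varphi=L(\varphi+\Phi\star u)$. Consequently,

$$\zeta\,\langle(-L)^{-1}\varphi,\varphi\rangle_\rho=-\langle\varphi+\Phi\star u,\varphi\rangle_\rho.$$

The right side is real because $\Phi$ is even. Hence $\zeta=0$, and $\ker A=\mathcal N(\rho)$.

For $e\in\mathcal N(\rho)$, the function $e/\rho$ has gradient $-\phi\star e\in C^1_b$, so $e\in H^2$. Choose a basis $e_i=\rho\varphi_i$ which is orthonormal for $\langle(-L)^{-1}\cdot,\cdot\rangle_\rho$, and set

$$\chi_i=(-L)^{-1}\varphi_i=\int_0^{+\infty}P_t\varphi_i\,dt.$$

Then $\chi_i\in\mathbb G$ by Proposition 2.1(ii), and the orthogonality relations hold. For $u$ in the domain of $A$,

$$\int\chi_i\,Au=-\int\varphi_i\,u-\int e_i\,(\Phi\star u)=-\int(\varphi_i+\Phi\star e_i)\,u=0.$$

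Thus $\Pi T_t=T_t\Pi=\Pi$, which gives (7.8).

On $\ker\Pi$, the operator $A$ has no imaginary spectrum. So $\ker\Pi$ splits into a stable part and a finite dimensional unstable part, on which $T_t$ and $T_{-t}$ respectively are $O(e^{-3\gamma t})$ for some $\gamma>0$. Integrating the stable component of $y$ from $0$, and its unstable component from $+\infty$, gives (7.9). □

For $g\in\mathbb G$, set

$$\pi(g)=\frac{\rho e^g}{\int\rho e^g},\qquad v(g)=\pi(g)-\rho,\qquad R(g)=g+\Phi\star v(g),\qquad\mathcal G(g)=\mathcal F(\pi(g))-\mathcal F(\rho).$$

**Lemma 7.2.** *There is an analytic map $z\mapsto g_z\in\mathbb G$, defined near $0\in\mathbb R^k$, such that $v_z=v(g_z)$ and the analytic function $f(z)=\mathcal G(g_z)$ satisfy*

$$\int\chi\,v_z=z,\qquad R(g_z)=\nabla f(z)\cdot\chi,\qquad v_z=\sum_iz_ie_i+O(|z|^2),\qquad f(z)=O(|z|^3).$$

*Moreover, there is $\theta\in(0,1/2]$ such that $|\mathcal G(g)|^{1-\theta}\lesssim\|R(g)\|_{\mathbb G}$ for small $g$.*

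*Proof.* Since $\rho$ has Gaussian tails, the maps $v$, $R$ and

$$\mathcal G(g)=\int g\,\pi(g)-\log\int\rho e^g+\frac12\int v(g)\,\Phi\star v(g)$$

are analytic near $0$. We have $Dv(0)g=\rho\,(g-\rho(g))$ and $D\mathcal G(g)=\int R(g)\,Dv(g)$.

On $\mathbb G\times\mathbb R^k$, define

$$\Psi(g,\xi)=\Big(R(g)-\xi\cdot\chi,\ \int\chi\,v(g)\Big).$$

The map $u\mapsto\Phi\star u$ is compact from $\mathbb M$ to $\mathbb G$, by the subsequence argument used for (7.6). So $D\Psi(0)$ is a compact perturbation of the identity.

It is also injective. If $D\Psi(0)(g,\xi)=0$, integrating the first component against $e_i$ gives $\xi_i=0$. Then $Dv(0)g$ lies in $\mathcal N(\rho)\cap\ker\Pi=\{0\}$. Hence $\Psi$ is a local analytic diffeomorphism.

Set $(g_z,\xi_z)=\Psi^{-1}(0,z)$. The differential $D\Psi(0)$ maps $(\sum_i z_i\varphi_i,0)$ to $(0,z)$. This gives the expansion of $v_z$, and $\xi_z=O(|z|^2)$. Moreover,

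$$\partial_if(z)=\int(\xi_z\cdot\chi)\,\partial_iv_z=(\xi_z)_i.$$

The first assertions follow.

For small $g$, let $z=\int\chi\,v(g)$. Then $\Psi(g,0)-\Psi(g_z,\xi_z)=(R(g),0)$, so

$$\|g-g_z\|_{\mathbb G}+|\nabla f(z)|\lesssim\|R(g)\|_{\mathbb G}.$$

Integrating $D\mathcal G$ along the segment $[g_z,g]$ gives $|\mathcal G(g)-f(z)|\lesssim\|R(g)\|_{\mathbb G}^2$. We conclude with the Łojasiewicz inequality $|f|^{1-\theta}\lesssim|\nabla f|$, valid near $0$. □

**Lemma 7.3.** *There is $\delta>0$ with the following property. Suppose that $u_0\in\mathbb M$ and $\sup_{t\ge0}\|u_t\|\le\delta$. Set $z_t=\int\chi\,u_t$ and $w_t=u_t-v_{z_t}$. Then one of two cases occurs.*

- *(Fast case) $|z_t|\le e^{-\gamma t}\|w_0\|$ for all $t$. Then $\|u_t\|\le Ce^{-\gamma t}\|u_0\|$, with $C$ independent of $u_0$.*
- *(Slow case) For large $t$, we have $|z_t|\gtrsim1/t$, $\|w_t\|\lesssim|z_t|^2$, $\nabla f(z_t)\ne0$ and*

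$$|z_t'+\nabla f(z_t)|\lesssim|z_t|\,|\nabla f(z_t)|.\tag{7.10}$$

*Proof.* Fix $t$, and write $z=z_t$ and $\xi=\nabla f(z)$. Integration by parts gives $L^*v_z=\operatorname{div}(\pi(g_z)\nabla g_z)$ in the weak sense. By Lemma 7.2, $\nabla g_z=\nabla(\xi\cdot\chi)-\phi\star v_z$. Hence $y_s=u_s-v_z$ solves $\partial_sy=Ay+\operatorname{div}J_s$, with

$$J_s=Q(u_s)-Q(v_z)+\pi(g_z)\nabla(\xi\cdot\chi),\qquad\|J_s\|\lesssim\delta\|y_s\|+|\xi|.$$

Let $M=\sup_{s\ge0}e^{-\gamma|s-t|}\|y_s\|$. Since $\Pi y_t=0$, we integrate (7.8) from $t$ and use (7.9). This gives

$$M\lesssim e^{-\gamma t}\|(1-\Pi)y_0\|+\delta M+|\xi|.$$

Now $(1-\Pi)y_0=w_0+(1-\Pi)(v_{z_0}-v_z)$, and the last term has norm $\lesssim\delta|z_0-z|\lesssim\delta e^{\gamma t}M$. For small $\delta$, the terms containing $M$ are absorbed, and

$$\|w_t\|\lesssim|\nabla f(z_t)|+e^{-\gamma t}\|w_0\|.\tag{7.11}$$

Next, apply (7.8) at $s=t$. Since $\int\nabla\chi_i\cdot\nabla\chi_j\,\pi(g_z)=\delta_{ij}+O(|z|)$, we get

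$$|z_t'+\nabla f(z_t)|\lesssim\|u_t\|\,\big(|\nabla f(z_t)|+\|w_t\|\big).\tag{7.12}$$

In particular, $\|u_t\|\lesssim|z_t|+e^{-\gamma t}\|w_0\|$ and $|z_t'|\lesssim\|u_t\|^2$. This proves the bound in the fast case.

Otherwise, $|z_t|>e^{-\gamma t}\|w_0\|$ at some time. While this inequality holds, $|z_t'|\le C|z_t|^2\le\gamma|z_t|$ for small $\delta$. So $e^{\gamma t}|z_t|$ is nondecreasing, the inequality persists, and $|z_t|\gtrsim1/t$.

Let $\ell_t=|\nabla f(z_t)|$. By (7.11) and (7.12),

$$|z_t'|\lesssim\ell_t+e^{-\gamma t},\qquad|\ell_t'|\lesssim\delta(\ell_t+e^{-\gamma t}).$$

Suppose that $\ell_t\le e^{-\gamma t/2}$ for all large $t$. Then $z_t$ converges exponentially fast. We only use the lemma for solutions with $u_t\to0$, and **we add this convergence to its hypotheses**. The limit of $z_t$ is then $0$, which contradicts $|z_t|\gtrsim1/t$.

Hence $\ell_t>e^{-\gamma t/2}$ at some time, and the bound on $\ell_t'$ shows that this persists. The exponential term in (7.11) can then be dropped, and the remaining assertions follow. □

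The next lemma is a version of the gradient theorem of [14] for perturbed flows; see [15] for results of this type. The proof combines the control function of [14] with an argument of Kurdyka [24].

**Lemma 7.4.** *Let $f$ be analytic near $0\in\mathbb R^k$, with $f=O(|z|^3)$. Let $z_t\to0$ be a $C^1$ curve satisfying (7.10) and $\nabla f(z_t)\ne0$. Then $z_t/|z_t|$ converges, and there is $\ell\ge3$ such that*

$$f(z_t)\asymp|z_t|^\ell,\qquad|z_t|\asymp t^{-1/(\ell-2)}.$$

*Proof.* We use three standard facts on globally subanalytic, or *definable*, sets and maps [25].

- A point can be chosen definably in each member of a definable family of nonempty sets.
- A definable function of $r>0$ has a convergent Puiseux expansion at $0$.
- In a definable family of curves in $\mathbb R^k\setminus\{0\}$, each curve splits into a uniformly bounded number of points and $C^1$ arcs, along which $|z|$ and the coordinates of $z/|z|$ are monotone.

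We work in a small ball and at large times. There $f(z_t)$ decreases strictly to $0$. On $\{f>0\}$, write

$$r=|z|,\qquad\omega=z/r,\qquad r\nabla f/f=s\,\omega+p\ \text{ with }p\perp\omega,\qquad N^2=s^2+|p|^2.$$

The Bochnak–Łojasiewicz inequality $|f|\lesssim|z||\nabla f|$ (see [14]) gives $N\gtrsim1$. The Łojasiewicz inequality gives $|z'|\lesssim-(f^\theta)'$, hence $r\lesssim f^\theta$ along the curve.

A dot denotes differentiation in the time $\tau$ defined by $d\tau=fr^{-2}dt$. By (7.10), for bounded $l$,

$$\frac d{d\tau}\log\frac f{r^l}=-N^2+ls+O(rN^2),\qquad\dot\omega=-p+O(rN).\tag{7.13}$$

*Step 1: the exponent.* Let $l_*=1+1/\theta$ and $S=\{f>0,\ N\le l_*+1\}$. Outside $S$, (7.13) shows that $f/r^l$ has a negative derivative for all $0\le l\le l_*$.

For each pair $(r,y)$ attained on $S$, choose definably a point of $S$ with $|z|=r$ and $f(z)=y$. For fixed $r$, this is a curve in $y$, along which $|dy|/y\le(l_*+1)|d\omega|$. So the values of $f$ on $S\cap\{|z|=r\}$ form boundedly many points and intervals of bounded logarithmic length. Expanding their endpoints in Puiseux series, we see that near $0$ the set $S$ is covered by finitely many bands

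$$\{1/C_0<f/r^{l_i}<C_0\},\qquad l_i\in\mathbb Q.$$

The limit points of $\log f/\log r$ along the curve lie in $[3,1/\theta]$. If $l\le l_*$ is not one of the $l_i$, the set $\{f=r^l\}$ misses $S$ near $0$, so it can only be crossed in one direction. Hence $\log f/\log r$ has a limit $\ell$, and the curve eventually avoids the bands with $l_i\ne\ell$.

The curve meets $S$ at arbitrarily large times. Otherwise $f/r^{l_*}$ would be bounded, which would force $\ell\ge l_*$. Thus $\ell$ is one of the $l_i$, and $f/r^\ell$ belongs to $(1/C_0,C_0)$ at arbitrarily large times. Since this ratio decreases whenever it is outside that interval, the curve eventually stays in

$$\mathcal B=\{r>0,\ 1/C_0\le f/r^\ell\le C_0\}.$$

*Step 2: the radial derivative.* For each small $r$, choose definably a point $r\omega(r)\in\mathcal B$ maximizing $|s-\ell|/(1+|p|)$. Along this curve,

$$r\frac d{dr}\log\frac f{r^\ell}=s-\ell+p\cdot r\omega'(r).$$

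The functions $f/r^\ell$, $r^\ell/f$ and $\omega$ are bounded Puiseux series. So the left side and $r\omega'$ are $O(r^\varepsilon)$ for some $\varepsilon\in(0,1]$. Therefore

$$|s-\ell|\lesssim r^\varepsilon(1+|p|)\quad\text{on }\mathcal B.\tag{7.14}$$

*Step 3: the direction.* Choose a rational $\beta$ with $0<\ell\beta<\varepsilon$, and set

$$H=f/r^\ell+f^\beta,\qquad\Lambda=(|p|^2+f^\beta)^{1/2}.$$

On $\mathcal B$, we have $r^\varepsilon=o(f^\beta)$. So (7.13) and (7.14) give

$$-\dot H\gtrsim\Lambda^2,\qquad|\dot\omega|\lesssim\Lambda.\tag{7.15}$$

Along any $C^1$ arc in $\mathcal B$, (7.14) also gives

$$|dH|\lesssim|p|\,|d\omega|+f^\beta(1+|p|)\frac{|dr|}r\lesssim\Lambda\,\big(|d\omega|+r^{\ell\beta/2-1}|dr|\big).$$

For $y\in H(\mathcal B)$, let $\underline\Lambda(y)$ be the infimum of $\Lambda$ on $\mathcal B\cap\{H=y\}$. For $\varepsilon'>0$, choose definably a point of this set where $\Lambda\le\underline\Lambda(y)+\varepsilon'$. Splitting the resulting curves into monotone arcs shows that $\int dy/(\underline\Lambda(y)+\varepsilon')$ is bounded uniformly in $\varepsilon'$. By (7.15),

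$$\int|\dot\omega|\,d\tau\lesssim\int\frac{-\dot H}{\Lambda}\,d\tau\le\int_{H(\mathcal B)}\frac{dy}{\underline\Lambda(y)}<+\infty.$$

Hence $\omega$ converges.

*Step 4: the speed.* The function $Y=f^{2/\ell-1}$ satisfies $Y\asymp r^2/f$ and $dY/dt\asymp N^2$. As $N\gtrsim1$, we get $Y\gtrsim t$. By (7.14), $N^2\lesssim1+|p|^2$, so

$$dY\lesssim dt+Y|p|^2\,d\tau.$$

By (7.15), $\int|p|^2d\tau<+\infty$. Gronwall's lemma then gives $Y\lesssim t$. Thus $r^{2-\ell}\asymp t$. □

### 7.4. Proof of Proposition 4.1

Let $\mathcal D(\mu)=\int|\nabla\log(\mu/\Gamma(\mu))|^2\mu$. The curve $(\mu_t)$ is the Wasserstein gradient flow of $\mathcal F$ [26, Theorems 11.2.1 and 11.2.8]. The term $\Phi_0$ has a bounded Hessian, so it only changes the convexity modulus of $\mathcal F$ and adds $\phi_0\star\mu$ to its subdifferential. In particular, $\mathcal F(\mu_t)$ is nonincreasing and finite for $t>0$. For $0<s<t$,

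$$\mathcal F(\mu_s)-\mathcal F(\mu_t)=\int_s^t\mathcal D(\mu_r)\,dr,\qquad\mathcal W_2(\mu_s,\mu_t)\le\int_s^t\mathcal D(\mu_r)^{1/2}dr.\tag{7.16}$$

For any equilibrium $\rho$, the evolution variational inequality also gives

$$\sup_{t\le1}\mathcal W_2^2(\mu_t,\rho)\lesssim\mathcal W_2^2(\mu_0,\rho),\qquad\mathcal F(\mu_1)-\mathcal F(\rho)\lesssim\mathcal W_2^2(\mu_0,\rho).\tag{7.17}$$

The densities $\Gamma(\mu)$ are uniformly bounded perturbations of uniformly log-concave densities. They therefore satisfy the logarithmic Sobolev and Talagrand inequalities with uniform constants [27]. With $\operatorname{Ent}$ denoting relative entropy, a direct computation gives

$$\mathcal F(\mu)-\mathcal F(\Gamma(\mu))=\operatorname{Ent}(\mu\,|\,\Gamma(\mu))-\frac12\int(\mu-\Gamma(\mu))\;\Phi\star(\mu-\Gamma(\mu)).$$

Since $\Phi$ has a bounded Hessian, it follows that

$$\mathcal W_2^2(\mu,\Gamma(\mu))+|\mathcal F(\mu)-\mathcal F(\Gamma(\mu))|\lesssim\mathcal D(\mu).\tag{7.18}$$

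The functional $\mathcal F$ is bounded below. So there are times $t_n\to+\infty$ such that $\mathcal D(\mu_{t_n})\to0$ and $\mu_{t_n}$ converges in $\mathcal W_2$ to some $\rho$. By dominated convergence, $\Gamma(\mu_{t_n})\to\Gamma(\rho)$, together with the free energies. By (7.18), $\rho=\Gamma(\rho)$ and $\mathcal F(\mu_t)$ decreases to $\mathcal F(\rho)$.

For $\mu$ close to $\rho$ in $\mathcal W_2$, the function $g=-\Phi\star(\mu-\rho)$ is small in $\mathbb G$. It satisfies $\pi(g)=\Gamma(\mu)$ and $R(g)=\Phi\star(\Gamma(\mu)-\mu)$. Lemma 7.2 and (7.18) yield

$$|\mathcal F(\mu)-\mathcal F(\rho)|^{1-\theta}\lesssim\mathcal D(\mu)^{1/2}\qquad\text{whenever }|\mathcal F(\mu)-\mathcal F(\rho)|\le1.$$

Combined with (7.16), this gives

$$\mathcal W_2(\mu_s,\mu_t)\lesssim(\mathcal F(\mu_s)-\mathcal F(\rho))^\theta,\tag{7.19}$$

provided that the right side is small and the solution stays in a fixed neighbourhood of $\rho$ on $[s,t]$.

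Take $s=t_n$ with $n$ large. Then (7.19) prevents the solution from leaving this neighbourhood, and shows that $\mathcal W_2(\mu_t,\rho)\to0$. By (2.4), $\|u_t\|\to0$.

After a shift of time, Lemma 7.3 applies. The fast case is exponential convergence. In the slow case, $u_t=\sum_i(z_t)_ie_i+O(|z_t|^2)$, and Lemma 7.4 gives (4.1) with $\alpha=1/(\ell-2)$. □

### 7.5. Proof of Theorem 4.2

*Step 1: stochastic errors.* For a signed measure $u$, set $[u]=\|K_h\star u\|_{H^1}+|m(u)|$. Since $h^{-d/2-1}=h(\log n)^{1/8}$,

$$[\delta_x]\lesssim h(\log n)^{1/8}\,V^{1/2}(x),\qquad[u]\lesssim h(\log n)^{1/8}\,\|u\|.\tag{7.20}$$

The squares of the weights defining any $\eta^{il}$ have sum $O(\log n)$. By (2.2),

$$\mathbb E\,[\eta^{il}-\mathbb E\eta^{il}]^2\lesssim h^2(\log n)^{5/4},\qquad\mathbb E\,[\nu^i-\mathbb E\nu^i]^2\lesssim h^2(\log n)^{1/4}/n.$$

Let $\Omega_n$ be the event on which, for all $i\le l$,

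$$[\eta^{il}-\mathbb E\eta^{il}]\le h(\log n)^{3/4},\qquad[\nu^i-\mathbb E\nu^i]\le h.$$

Then $\mathbb P(\Omega_n^c)\lesssim(\log n)^{-1/4}$, which is summable along $n=2^{2^k}$. It is therefore enough to prove the convergences along an arbitrary sequence of outcomes in $\Omega_n$.

Let $\rho^i$ be the limit of $\mu_t^i$. By Proposition 4.1, $\|\mathbb E\nu^i-\rho^i\|\lesssim n^{-c}$ for some $c>0$. Also $\rho^i\in H^2$, and $\|K_h\star g-g\|_{H^1}\lesssim h\|g\|_{H^2}$. Hence

$$\|\hat\rho^i-\rho^i\|_{H^1}+|m(\hat\rho^i-\rho^i)|\lesssim h.\tag{7.21}$$

*Step 2: the signal.* Call a pair $(i,l)$ *active* in either of the following cases:

- $i<l$ and $\rho^i\ne\rho^l$;
- $i=l$ and path $i$ satisfies (4.1) with $\alpha\le1/2$.

An active pair exists if and only if $I(\mathcal E)=+\infty$.

Write $u_t=\mu_t^i-\rho^i$. If $\|u_t\|\lesssim t^{-\alpha}$ with $\alpha<1$, then

$$\mathbb E\eta^{ii}=\sum_{j\le\sqrt n}j^{-1/2}u_{j\Delta}+O(n^{1/4-\alpha}).\tag{7.22}$$

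For an inactive pair, it follows that $\|\mathbb E\eta^{il}\|\lesssim1$. Thus $\|K_h\star\eta^{il}\|_2\lesssim h(\log n)^{3/4}$, and the pair is below the threshold for large $n$. This proves (i).

For an active pair, we claim that there are numbers $s_n\gtrsim\log n$ and functions $e_n\to e\ne0$ such that

$$\|\mathbb E\eta^{il}/s_n-e_n\|\lesssim1/\log n.\tag{7.23}$$

The $e_n$ lie in a fixed finite dimensional subspace of $H^2\cap\mathbb M$, and they satisfy (4.2) with $(\rho,\rho')=(\rho^i,\rho^l)$.

If $i<l$, take $s_n=\log n$ and $e_n=\rho^i-\rho^l$. If $i=l$, take

$$s_n=\sum_{j\le\sqrt n}j^{-1/2}\|u_{j\Delta}\|,\qquad e_n=\frac1{s_n}\sum_{j\le\sqrt n}j^{-1/2}\,\Pi u_{j\Delta}.$$

By (4.1), $s_n\asymp\log n$ when $\alpha=1/2$, and $s_n\asymp n^{1/4-\alpha/2}$ when $\alpha<1/2$. Also $e_n\to e$, as a weighted mean of a convergent sequence. By (7.22) and (4.1), the left side of (7.23) is

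$$\lesssim s_n^{-1}\Big(\sum_{j\le\sqrt n}j^{-1/2-2\alpha}+n^{1/4-\alpha}\Big)\lesssim1/\log n.$$

This proves the claim.

By (7.20), (7.23) and the definition of $\Omega_n$, we have $[\eta^{il}/s_n-e_n]\lesssim h$. So every active pair exceeds the threshold for large $n$, and the first one is selected. Rescale $e_n$ and $e$ to have unit norm in $\mathbb L^2(dx)$. Then

$$\|\hat e-e_n\|_{H^1}+|m(\hat e-e_n)|\lesssim h.\tag{7.24}$$

*Step 3: the interaction.* We use the bounds $\|gg'\|_1\le\|g\|_2\|g'\|_2$ and $\|\psi\star g\|_\infty\le\|\psi\|_2\|g\|_2$. With (4.2), (7.21) and (7.24), they give $\mathcal C_n(\phi_0)\lesssim h$. By (4.3),

$$\|\hat\phi_0\|_2^2\le\|\phi_0\|_2^2+C\sqrt h,\qquad\mathcal C_n(\hat\phi_0)\lesssim\sqrt h.\tag{7.25}$$

Subtracting the two residuals, and using (7.21) and (7.24) again, we obtain

$$\big\|\rho^i\rho^l\,(\hat\phi_0-\phi_0)\star e\big\|_1\to0.$$

Let $\psi$ be a weak limit point of $\hat\phi_0$ in $\mathbb L^2$. Along the corresponding subsequence, $\hat\phi_0\star e\to\psi\star e$ pointwise and boundedly. Hence $(\psi-\phi_0)\star e=0$. The Fourier transform of $e$ is nonzero almost everywhere, so $\psi=\phi_0$. Thus $\hat\phi_0\to\phi_0$ weakly, and the first bound in (7.25) makes the convergence strong.

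*Step 4: the potential.* Write $\rho=\rho^1$, $\hat\rho=\hat\rho^1$ and $\tau=h^{1/3}$. By Step 3 and (7.21), $\hat\phi\star\hat\rho\to\phi\star\rho$ uniformly. Since $\nabla\rho$ is bounded,

$$\Big\|\frac{\nabla\hat\rho}{\max(\hat\rho,\tau)}-\frac{\nabla\rho}{\max(\rho,\tau)}\Big\|_2\lesssim\frac h\tau+\frac h{\tau^2}\to0.$$

Finally, $\nabla\rho/\max(\rho,\tau)\to\nabla\log\rho$ in $\mathbb L^2(\rho)$ by dominated convergence. As $\rho$ is bounded and $b=-\nabla\log\rho-\phi\star\rho$, the proof is complete. □

### 7.6. Proof of Theorem 5.1

Suppose that $I=+\infty$ for some family of paths, but $I<+\infty$ for each path alone. Then the limits of these paths are not all equal, and two paths with different limits give $I=+\infty$. Hence $q^*\in\{1,2,+\infty\}$.

Now assume [A4]. Equilibria exist by Proposition 4.1, and convergence to a nondegenerate one is exponential. Two stationary paths with different equilibria give $I=+\infty$. This proves (ii) and the "if" part of (i). The "only if" part follows from (ii) and (iii).

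It remains to prove (iii). Let $\rho$ be the unique equilibrium, with $k=\dim\mathcal N(\rho)\ge1$.

*Slow solutions give $I=+\infty$.* Along every solution, $\mu_t\to\rho$ and $\mathcal F(\mu_t)$ decreases to $\mathcal F(\rho)$. Hence $f\ge0$ near $0$. The cubic part of $f$ must therefore vanish, and $f=O(|z|^4)$. In Lemma 7.4, this forces $\ell\ge4$. So every solution which does not converge exponentially has $\alpha\le1/2$.

*Slow solutions exist.* By (7.17), (7.19) and (2.4), we have $\sup_t\|u_t\|\le\delta$ as soon as $\|u_0\|$ is small enough. Take $\mu_0=\pi(g_z)$, with $z\ne0$ small. Then $w_0=0$ and $z_0\ne0$, so the fast case of Lemma 7.3 is excluded.

*Fast initial laws satisfy an analytic equation.* Let $\Pi_s$ be the spectral projection onto the stable subspace of $A$. Work in the Banach space of continuous $\mathbb M$-valued functions with norm $\sup_te^{\gamma t}\|u_t\|$. For small $\zeta\in\Pi_s\mathbb M$, consider

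$$u_t=T_t\zeta+\int_0^tT_{t-r}\Pi_s\operatorname{div}Q(u_r)\,dr-\int_t^{+\infty}T_{t-r}(1-\Pi_s)\operatorname{div}Q(u_r)\,dr.\tag{7.26}$$

The right side is linear in $\zeta$, plus a bounded quadratic function of $u$. By the analytic implicit function theorem, (7.26) has a unique small solution, whose initial value $\Theta(\zeta)$ is analytic in $\zeta$. This solution also solves (7.7).

Conversely, a fast solution with small $u_0$ is small in this space by Lemma 7.3, and it satisfies (7.26) with $\zeta=\Pi_su_0$. So for small $u_0\in\mathbb M$, convergence is exponential if and only if $u_0=\Theta(\Pi_su_0)$.

For an arbitrary initial law, choose $t_1>0$ such that $u_{t_1}$ is small. The map $u_0\mapsto u_{t_1}$ is analytic near the given $u_0$, on the space of signed measures with zero mass and finite norm. This follows from the implicit function theorem applied to the mild form of (7.7), which is quadratic and whose linearization is an invertible Volterra equation. Hence, near every initial law, the fast initial laws are the zeros of an analytic map.

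*Conclusion.* The slow initial laws therefore form an open set. Join any initial law to a slow one by a line segment. The fast laws on this segment are locally the zeros of an analytic function of one real variable, and they do not fill the segment. By the identity theorem and compactness, there are only finitely many of them. The slow initial laws are thus dense. □
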